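# Sharp limits for the determination of immobile indices in convex SIP problems with polyhedral index sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The algorithm DIIPS of Kostyukova and Tchemisova finds the immobile indices of a convex Semi-Infinite Programming (SIP) problem whose index set is a polytope. It starts from a feasible solution with a known finite set of active indices, and it requires all immobility orders to be at most one. Keeping these initial data, we determine how far the bound $r$ on the orders can be raised and at what cost. For $r=1$ and $r=2$, the index derivatives of order at most $r$ at the given active indices determine all immobile indices and their orders. For $r=3$, even the complete Taylor series do not. For rational polynomial data of bounded degree, deciding whether a given active index is immobile is solvable in polynomial time for $r=1$, is NP-complete for $r=2$ with a fixed number of decision variables, and is complete for the existential theory of the reals for $r=3$. We also show that the semi-infinite constraints in the auxiliary problems of DIIPS are redundant for $r=1$ and insufficient for $r=2$.

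**KEYWORDS**

Semi-Infinite Programming (SIP), immobile index, immobility order, cone of feasible directions, computational complexity, existential theory of the reals.

**AMS CLASSIFICATION**

90C25, 90C34, 90C60

## 1. Introduction

In Semi-Infinite Programming (SIP), finitely many variables are subject to a family of constraints labelled by the points of an infinite index set (see Hettich and Kortanek (1993)). An index is *immobile* if its constraint is active at every feasible solution. Such indices obstruct the Slater condition. Once they and their *immobility orders* are known, one can formulate optimality conditions that need no constraint qualification (Kostyukova and Tchemisova (2014)). It is therefore important to know when they can be computed.

One-dimensional index sets were treated by Kostyukova et al. (2008). For polyhedral index sets, finite algorithms were given by Kulahina (2014) and by Kostyukova and Tchemisova (2020). The latter algorithm, DIIPS, assumes that the immobility orders do not exceed one. It enumerates the extremal rays of the cones of feasible directions, which may be exponentially many, and its auxiliary problems are in general semi-infinite themselves. Copositive problems, where the constraint is a quadratic form in the index, were studied in Kostyukova and Tchemisova (2021). Like the procedures of Abrams and Kerzner (1978) and Borwein and Wolkowicz (1981), these methods detect hidden equalities in successive steps. We know of no earlier work that locates the largest admissible bound on the orders for multidimensional index sets, or classifies the complexity of the task by this bound.

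In this paper we address both questions. The input is always that of DIIPS: a feasible solution and the finite list of its active indices. The complexity statements concern rational polynomial data of bounded degree.

- **Orders at most one.** First derivatives in the index suffice, and the semi-infinite constraints of DIIPS never affect its run. All immobile indices and their orders can be found in polynomial time, without extremal rays.
- **Orders at most two.** The set of immobile indices is still finite, and second derivatives suffice. DIIPS can give a wrong answer, but a modification of it is correct. Deciding immobility is NP-complete for each fixed number of decision variables.
- **Orders at most three.** The set of immobile indices can be infinite. Even when it is finite and the index set is a square, the Taylor series at the active indices do not determine it. Deciding immobility is $\exists\mathbb R$-complete.

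Here $\exists\mathbb R\supset\mathrm{NP}$ is the class of problems reducible in polynomial time to the existential theory of the reals (see Schaefer et al. (2024)). The same three levels of complexity occur for constraints that are quadratic, cubic and quartic in the index.

Several ingredients are borrowed. The convex combination in Section 4.2 follows the justification of DIIPS. Subspaces of constancy are a classical tool (Ben-Israel et al. (1981)). The NP-hardness proof is in the spirit of Murty and Kabadi (1987), and the description of quadratic maxima in Section 5.3 is the argument of Vavasis (1990). The constructions of order three use Peano's observation that tests along lines cannot detect behaviour along a parabola. A related change between degrees three and four, for unconstrained local minima of polynomials, was established by Ahmadi and Zhang (2022).

## 2. Immobile indices, immobility orders and the initial data

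Consider the problem

$$(P):\quad \min_{x\in\mathbb R^n}c(x)\quad\text{s.t.}\quad f(x,t)\le0\ \ \forall t\in T=\{t\in\mathbb R^s: h_k^Tt\le\Delta h_k,\ k\in K\}.$$

Throughout the paper, $K$ is finite, $T$ is nonempty and bounded, and the feasible set $X$ is nonempty. The function $f(\cdot,t)$ is convex on $\mathbb R^n$ for each $t\in T$, and $f(x,\cdot)$ is infinitely differentiable for each $x$. The objective function plays no role. We write $|\cdot|$ for the Euclidean norm and put

$$K_a(t)=\{k\in K:h_k^Tt=\Delta h_k\},\qquad L(t)=\{l\in\mathbb R^s:h_k^Tl\le0,\ k\in K_a(t)\},$$

$$T_a(x)=\{t\in T:f(x,t)=0\},\qquad f^{(i)}(x,t;l)=\frac{d^i}{d\alpha^i}f(x,t+\alpha l)\Big|_{\alpha=0}.$$

Near a point $t\in T$, the sets $T$ and $t+L(t)$ coincide.

**Definition 2.1.** The set of *immobile indices* is $T^*=\bigcap_{x\in X}T_a(x)$. For $t\in T^*$ and $l\in L(t)\setminus\{0\}$, the *immobility order* $q(t,l)$ is the supremum of the integers $q$ such that $f^{(i)}(x,t;l)=0$ for all $x\in X$ and $i=0,\dots,q$.

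**Assumption Q(r).** The inequality $q(t,l)\le r$ holds for all $t\in T^*$ and $l\in L(t)\setminus\{0\}$.

Under our standing conditions, Q(1) is Assumption 4.1 of Kostyukova and Tchemisova (2020).

The *initial data* are a point $\bar x\in X$ with a finite active set and the list $T_a(\bar x)=\{t_j,\ j\in\bar J\}$. Put $L_j=L(t_j)$, $J_*=\{j\in\bar J:t_j\in T^*\}$, and

$$F_j^*=\{l\in L_j: f^{(1)}(x,t_j;l)=0\ \ \forall x\in X\},\qquad j\in J_*.$$

For $x\in X$ and $j\in J_*$, the linear function $f^{(1)}(x,t_j;\cdot)$ is nonpositive on $L_j$. Hence $F_j^*$ is a face of $L_j$. Its nonzero elements are the directions with $q(t_j,l)\ge1$.

**Lemma 2.2.** *Let $t\in T$ and $l\in L(t)$. If the functions $f^{(i)}(\cdot,t;l)$, $0\le i<m$, vanish on a convex set, then $f^{(m)}(\cdot,t;l)$ is convex on this set.*

**Proof.** On this set it is the pointwise limit of the convex functions $m!\,\alpha^{-m}f(\cdot,t+\alpha l)$ as $\alpha\to+0$. ∎

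## 3. The constraint function near an immobile index

### 3.1. Estimates on a polyhedral cone

The following lemma shows that on a polyhedral cone, information along rays gives uniform estimates up to the third order.

**Lemma 3.1.** *Let $L\subset\mathbb R^s$ be a polyhedral cone and $r\in\{1,2\}$. Let $\varphi$ be a smooth function with $\varphi(0)=0$ and $\nabla\varphi(0)^Tl\le0$ on $L$. Put $F=\{l\in L:\nabla\varphi(0)^Tl=0\}$.*

*(a) If $r=2$, suppose also that $l^T\nabla^2\varphi(0)l\le0$ on $F$. Then $\varphi(l)\le M|l|^{r+1}$ for some $M$ and all small $l\in L$.*

*(b) Suppose that $\varphi\le0$ on $L$ near $0$. Suppose also that for every $l\in L\setminus\{0\}$, one of the first $r+1$ derivatives of $\alpha\mapsto\varphi(\alpha l)$ at $0$ is nonzero. Then $\varphi(l)\le-\rho|l|^{r+1}$ for some $\rho>0$ and all small $l\in L$.*

**Proof.** Let $u$ be the projection of $l\in L$ onto $F$, so that $|u|\le|l|$ and $|l-u|\le|l|$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. Thus there is $\kappa>0$ with $\nabla\varphi(0)^Tl\le-2\kappa|l-u|$ for all $l\in L$. Since
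$$\varphi(l)-\varphi(u)=\nabla\varphi(0)^Tl+O(|l|)\,|l-u|,$$
we obtain, for small $l\in L$,
$$\varphi(l)\le\varphi(u)-\kappa|l-u|.\tag{1}$$

On $F$ we have $\varphi(u)=\varphi_2(u)+\varphi_3(u)+O(|u|^4)$, where $\varphi_i$ is a form of degree $i$. Together with (1), this proves (a).

To prove (b), let $\Sigma$ be the set of unit vectors of $F$. Then $\varphi_2\le0$ on $\Sigma$. If $r=1$, this inequality is strict, so $\varphi(u)\le-\rho_1|u|^2$ for some $\rho_1>0$ and small $u\in F$.

If $r=2$, then $\varphi_3<0$ at the zeros of $\varphi_2$ in $\Sigma$. The relatively open sets $\{u\in\Sigma:M\varphi_2(u)+\varphi_3(u)<0\}$ increase with $M$ and cover the compact set $\Sigma$. Hence $M\varphi_2+\varphi_3\le-2\rho_1$ on $\Sigma$ for some $M,\rho_1>0$. For small $u\in F$ with $M|u|\le1$ it follows that
$$\varphi(u)\le M|u|\varphi_2(u)+\varphi_3(u)+O(|u|^4)\le-\rho_1|u|^3.$$

In both cases, (1) gives $\varphi(l)\le-\rho_1|u|^{r+1}-\kappa|l-u|$. It remains to note that $|l|^{r+1}\le2^r(|u|^{r+1}+|l-u|)$ for $|l|\le1$. ∎

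### 3.2. Finiteness of the set of immobile indices

For $r=1$, the finiteness of $T^*$ is Proposition 3.1 of Kostyukova and Tchemisova (2014). The next statement does not use the initial data.

**Proposition 3.2.** *Let Q(r) hold with $r\in\{1,2\}$, and let $z$ be a relative interior point of $X$. Then $T_a(z)=T^*$, this set is finite, and there is $\rho>0$ such that for every $t^*\in T^*$,*
$$f(z,t)\le-\rho|t-t^*|^{r+1}\quad\text{for all }t\in T\text{ near }t^*.\tag{2}$$

**Proof.** For each $x\in X$ there are $x'\in X$ and $\lambda\in(0,1)$ with $z=\lambda x+(1-\lambda)x'$. Hence $f(z,\cdot)\le\lambda f(x,\cdot)\le0$ on $T$. This gives $T_a(z)=T^*$.

It also shows that along a feasible ray from $t^*\in T^*$, the function $f(z,\cdot)$ vanishes to no higher order than $f(x,\cdot)$. By Q(r), Lemma 3.1(b) applies to $\varphi(l)=f(z,t^*+l)$ and yields (2) at $t^*$. So every point of the compact set $T^*$ is isolated. Therefore $T^*$ is finite, and $\rho$ can be chosen independently of $t^*$. ∎

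## 4. Determination of the immobile indices for orders at most two

### 4.1. Algorithm DIIPS(r)

Let $r\in\{1,2\}$. A *state* $\sigma$ consists of a set $J\subset\bar J$ and a face $F_j$ of $L_j$ for each $j\in J$. It is *admissible* if $J\subset J_*$ and $F_j\subset F_j^*$ for all $j\in J$. The state to be found is $\sigma^*=(J_*,(F_j^*))$.

Let $Y_1(\sigma)$ be the set of $x\in\mathbb R^n$ satisfying
$$\begin{aligned}&f(x,t_j)\le0,\ \ j\in\bar J\setminus J;\qquad f(x,t_j)=0,\ \ j\in J;\\&f^{(1)}(x,t_j;l)\le0\ \ \forall l\in L_j,\qquad f^{(1)}(x,t_j;l)=0\ \ \forall l\in F_j,\qquad j\in J.\end{aligned}\tag{3}$$
Let $Y_2(\sigma)$ be the set of $x\in Y_1(\sigma)$ satisfying
$$f^{(2)}(x,t_j;l)\le0\quad\forall l\in F_j,\ j\in J.\tag{4}$$
If $\sigma$ is admissible, then $X\subset Y_r(\sigma)$.

The *tests* of $\sigma$ are the functions
$$f(\cdot,t_j),\ \ j\in\bar J\setminus J,\qquad\text{and}\qquad f^{(1)}(\cdot,t_j;l),\ \ j\in J,\ l\in L_j\setminus F_j.$$
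They are nonpositive on $Y_r(\sigma)$. Each test defines an *enlargement* of $\sigma$. A test of the first kind adds $j$ to $J$, with $F_j=L_j\cap(-L_j)$. A test of the second kind replaces $F_j$ by the smallest face containing $F_j$ and $l$.

If $\sigma$ is admissible and the test vanishes on $X$, the enlarged state is admissible. At most $|\bar J|(s+1)$ successive enlargements are possible.

**Initializing.** Set $J:=\emptyset$.

**General iteration.** If some test vanishes identically on $Y_r(\sigma)$, perform the corresponding enlargement and repeat. Otherwise stop.

Among the tests of the second kind, it suffices to examine those with $l$ in a finite generating set of $L_j$.

### 4.2. Justification of the algorithm

**Theorem 4.1.** *Let Q(r) hold with $r\in\{1,2\}$.*

*(i) If $\sigma$ is admissible and each of its tests takes a negative value on $Y_r(\sigma)$, then $\sigma=\sigma^*$. Consequently, DIIPS(r) stops at $\sigma^*$.*

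*(ii) If $r=2$, $j\in J_*$ and $l\in F_j^*\setminus\{0\}$, then $q(t_j,l)=2$ if and only if $f^{(2)}(\cdot,t_j;l)$ vanishes on $Y_2(\sigma^*)$.*

*(iii) At each iteration, the set $Y_r(\sigma)$ is convex and the tests are convex on it.*

*In particular, $T^*$ and all immobility orders are determined by $T$, the indices $t_j$, and the $t$-derivatives of $f$ of orders $0,\dots,r$ at these indices, regarded as functions of $x$.*

**Proof.** (i) Fix a finite generating set of each cone $L_j$, $j\in J$. Consider the finitely many tests given by $j\notin J$ and by the generators outside $F_j$. For each of them, choose a point of $Y_r(\sigma)$ at which it is negative. Add $\bar x$ to these points and denote the resulting list by $x^1,\dots,x^m$. Put
$$\hat x=\frac1m\sum_{i=1}^mx^i,\qquad\varphi(t)=\frac1m\sum_{i=1}^mf(x^i,t).$$

Then $\varphi(t_j)<0$ for $j\notin J$. For $j\in J$ we have $\varphi(t_j)=0$ and $\nabla\varphi(t_j)^Tl\le0$ on $L_j$, with equality exactly on $F_j$. If $r=2$, we also have $l^T\nabla^2\varphi(t_j)l\le0$ on $F_j$. By Lemma 3.1(a),
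$$\varphi(t)\le M|t-t_j|^{r+1}\quad\text{for }t\in T\text{ near }t_j,\ j\in J.\tag{5}$$

Take $z$ as in Proposition 3.2 and set $x(\lambda)=(1-\lambda)z+\lambda\hat x$ for $0<\lambda<1$. By convexity,
$$f(x(\lambda),t)\le(1-\lambda)f(z,t)+\lambda\varphi(t)\le\lambda\varphi(t),\qquad t\in T.\tag{6}$$

Choose open neighbourhoods $U_j$ of the points $t_j$ in $T$, independent of $\lambda$, so that (2) and (5) hold on $U_j$ for $j\in J$, and $\varphi<0$ on $U_j$ for $j\notin J$. For small $\lambda$, the middle expression in (6) is then nonpositive on every $U_j$. Outside these neighbourhoods, $f(z,\cdot)$ is at most a negative constant, because $T_a(z)=T^*\subset T_a(\bar x)$. Since $\varphi$ is bounded on $T$, we conclude that $x(\lambda)\in X$ for small $\lambda$.

By (6), $f(x(\lambda),t_j)<0$ for $j\notin J$. Hence $J=J_*$. For $j\in J$, the outer expressions in (6) both vanish at $t_j$. Therefore
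$$f^{(1)}(x(\lambda),t_j;l)\le\lambda\nabla\varphi(t_j)^Tl<0\qquad\forall l\in L_j\setminus F_j,$$
and $F_j=F_j^*$. The states generated by the algorithm are admissible, so it stops at $\sigma^*$.

(ii) If the function vanishes on $Y_2(\sigma^*)\supset X$, then $q(t_j,l)=2$. Otherwise, run the argument above for $\sigma^*$, adding to the list a point of $Y_2(\sigma^*)$ at which the function is negative. Along the ray $t_j+\alpha l$, the outer expressions in (6) have zero value and zero first derivative at $\alpha=0$. Thus
$$f^{(2)}(x(\lambda),t_j;l)\le\lambda\, l^T\nabla^2\varphi(t_j)l<0,$$
and $q(t_j,l)=1$.

(iii) The initial set is convex. Suppose that the current set is convex and an index $j$ is added. Then $f(\cdot,t_j)$ vanishes on the current set, so by Lemma 2.2 the new first-order inequalities cut out a convex subset. They imply the new first-order equalities, since $F_j=L_j\cap(-L_j)$. If instead a face is enlarged, the new equalities already hold on the current set.

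In either case, Lemma 2.2 with $m=2$ shows that the new constraints (4) preserve convexity. The tests are convex by the same lemma. ∎

### 4.3. Remarks on the original algorithm

In our notation, the auxiliary feasible set of DIIPS differs from $Y_1(\sigma)$ in two respects. First, the first-order inequalities are imposed and tested only for the extremal rays $l$ with $f^{(1)}(\bar x,t_j;l)=0$. Second, the following constraints are added:
$$f^{(2)}(x,t_j;l)\le0\quad\text{for all }l\in F_j\text{ with }f^{(2)}(\bar x,t_j;l)=0,\quad j\in J.\tag{7}$$
Each iteration performs all the enlargements that its tests allow. The constraints (7) are the only semi-infinite ones in DIIPS.

**Proposition 4.2.** *Under Q(1), deleting the constraints (7) changes none of the states generated by DIIPS.*

**Proof.** Suppose that the two runs agree up to a state $\sigma$, and let $W$ be the auxiliary feasible set without (7). The state is admissible and $X\subset W$. As in Theorem 4.1(iii), the set $W$ is convex. The tests and the functions $f^{(2)}(\cdot,t_j;l)$, $l\in F_j$, are convex on $W$.

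Let a test be negative at $x\in W$. It is then negative at $(1-\lambda)z+\lambda x\in W$ for $0<\lambda<1$. By (2), $f^{(2)}(z,t_j;l)\le-2\rho|l|^2$ on $F_j$. Hence this point satisfies (7) for small $\lambda$. So the same tests vanish identically with and without (7). ∎

## 5. Complexity of the determination of the immobile indices

### 5.1. The classification and auxiliary constructions

In this section, $f$ is a polynomial in $(x,t)$ of total degree at most a constant $d$. Its coefficients, the description of $T$, the point $\bar x$ and the indices $t_j$ are rational. Their total bit length is denoted by $N$.

The problem **IMM(r)** asks whether a given index $t_{j_0}$, $j_0\in\bar J$, is immobile. The conditions of Section 2, the correctness of the initial data, and Q(r) are promised and need not be checked. Membership in a complexity class means that some language of the class gives the right answer on all promised inputs. Our reductions produce only promised inputs.

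**Theorem 5.1.**

*(i) IMM(1) is solvable in polynomial time, with $n$ and $s$ being part of the input. The whole state $\sigma^*$ can be computed in polynomial time.*

*(ii) For $d\ge3$ and every fixed $n\ge1$, IMM(2) is NP-complete.*

*(iii) For $d\ge4$, IMM(3) is $\exists\mathbb R$-complete, both for every fixed $n\ge1$ and for unrestricted $n$.*

*The lower bounds hold already when $n=1$, $f$ is affine in $x$, $T$ is a box, and $|\bar J|=2$.*

If $f$ has degree at most $r+1$ in $t$, then Q(r) holds automatically. Indeed, $T_a(\bar x)$ is finite, so the restriction of $f(\bar x,\cdot)$ to a feasible ray is a nonzero polynomial of degree at most $r+1$. The hard instances constructed below have degrees three and four in $t$. Hence the theorem has the following consequence.

**Corollary 5.2.** *Statements (i)–(iii) remain true if Q(1), Q(2) and Q(3) are replaced by the conditions that $f$ has degree at most two, three and four in $t$, respectively.*

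We prove the upper bounds in Sections 5.2–5.4 and the lower bounds in Section 5.5. After a translation we may assume that $\bar x=0$. A face of $L_j$ is stored as the set of those $k\in K_a(t_j)$ for which $h_k$ is orthogonal to it. We use standard facts on the bit complexity of linear algebra and linear programming (Schrijver (1986)).

**Lemma 5.3.** *From an admissible state $\sigma$ one can compute, in time polynomial in $N$, a linear subspace $V(\sigma)\supset X$ with the following properties. All equalities in (3) hold identically on $V(\sigma)$, and all functions in the inequalities (3), (4) are convex on $V(\sigma)$.*

**Proof.** Let a polynomial $\psi$ be convex on a subspace $V\supset X$ and vanish on $X$. Put
$$C(\psi,V)=\{v\in V:v^T\nabla\psi(x)=0\ \ \forall x\in V\}.$$
Then $\psi=0$ on $C(\psi,V)$, since $\psi(0)=0$.

For $v\in X$, the polynomial $\psi$ vanishes on the segment $[0,v]$ and hence on the line $\mathbb Rv$. A finite convex function that is constant on a line is constant on every parallel line (Rockafellar (1970), Section 8). Thus $X\subset C(\psi,V)$.

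For $j\in J$, set $V_j=C(f(\cdot,t_j),\mathbb R^n)$. By Lemma 2.2, the functions $f^{(1)}(\cdot,t_j;l)$, $l\in L_j$, are convex on $V_j$. Define
$$V(\sigma)=\bigcap_{j\in J}\ \bigcap_{l\in F_j}C\big(f^{(1)}(\cdot,t_j;l),V_j\big),$$
with $V(\sigma)=\mathbb R^n$ if $J=\emptyset$. The stated properties follow from the preceding argument and Lemma 2.2.

The conditions defining $V(\sigma)$ are linear in $l$, so it suffices to take $l$ in a basis of the span of $F_j$. Equating coefficients of polynomials of bounded degree gives linear systems of polynomial size. These systems depend only on $\sigma$ and the input, so bit lengths do not accumulate between iterations. ∎

We also need a consequence of the quantifier elimination theorem in Basu et al. (2006), Theorem 14.16.

**Lemma 5.4.** *Consider a prenex formula over the reals with one free variable and at most two blocks of quantifiers, each containing at most $k$ variables. Let it involve any number of integer polynomials of degree at most $D\ge2$, with coefficients of at most $\beta$ bits. If it defines a half-line $[\gamma,+\infty)$ with $\gamma\ne0$, then $|\gamma|>2^{-\beta D^{O(k^2)}}$.*

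**Proof.** The cited theorem gives an equivalent quantifier-free formula whose polynomials have integer coefficients of $\beta D^{O(k^2)}$ bits. This bound does not depend on the number of input polynomials. The number $\gamma$ is a root of one of the nonzero output polynomials, and Cauchy's root bound applies. ∎

### 5.2. Orders at most one

For a polynomial $\psi$, write $\psi^{\rm lin}(x)=\psi(0)+\nabla\psi(0)^Tx$. Given an admissible state $\sigma$, let $\Pi$ be the set of $x\in V(\sigma)$ that satisfy the inequalities of (3) with each function replaced by its linearization.

By convexity, $\psi^{\rm lin}\le\psi$ on $V(\sigma)$ for these functions, so $X\subset\Pi$. If a test $\psi$ satisfies $\psi^{\rm lin}=0$ on $\Pi$, then $0=\psi^{\rm lin}\le\psi\le0$ on $X$. The corresponding enlargement is then admissible.

Suppose that no linearized test vanishes identically on $\Pi$. All of them are then negative at a relative interior point $\hat x$ of $\Pi$. For each test $\psi$,
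$$\psi(\varepsilon\hat x)=(1-\varepsilon)\psi(0)+\varepsilon\psi^{\rm lin}(\hat x)+O(\varepsilon^2),\qquad\psi(0)\le0.$$
Choose $\varepsilon>0$ so small that this value is negative for the finitely many tests given by $j\notin J$ and by the generators of $L_j$ outside $F_j$. For generators in $F_j$, the first derivative vanishes on $V(\sigma)$. Hence $\varepsilon\hat x\in Y_1(\sigma)$, and all tests are negative at this point. By Theorem 4.1(i), $\sigma=\sigma^*$.

It remains to find the vanishing linearized tests without listing generators. Let $G_j(x)$ be the linearization of $x\mapsto\nabla_tf(x,t_j)$ at $0$. By the Farkas lemma, $\Pi$ is the projection onto $x$ of the polyhedron
$$\begin{aligned}&x\in V(\sigma),\qquad f(\cdot,t_j)^{\rm lin}(x)\le0,\quad j\notin J,\\&G_j(x)=\sum_{k\in K_a(t_j)}y_{jk}h_k,\qquad y_{jk}\ge0,\quad j\in J.\end{aligned}\tag{8}$$
One linear program for each inequality of (8) decides whether that inequality can be strict. This settles the tests of the first kind.

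Let $E_j$ be the set of $k$ for which $y_{jk}$ can be positive. For $l\in L_j$, every term $y_{jk}h_k^Tl$ is nonpositive. Consequently,
$$\{l\in L_j:G_j(x)^Tl=0\ \ \forall x\in\Pi\}=\{l\in L_j:h_k^Tl=0,\ k\in E_j\}.$$
This face contains $F_j$ and is contained in $F_j^*$. We take it as the new $F_j$.

Starting from $J=\emptyset$, we repeat these steps until the state no longer changes. There are at most $|\bar J|(s+1)+1$ rounds, each consisting of polynomially many linear programs of polynomial size. This proves Theorem 5.1(i). ∎

### 5.3. Orders at most two: membership in NP

Let $n$ be fixed, let $\sigma$ be admissible, and put $V=V(\sigma)$. Denote by $\Phi(x)$ the maximum of the following *constraint functions*:
$$\begin{aligned}&f(x,t_j),&&j\in\bar J;\\&f^{(1)}(x,t_j;l),&&l\in L_j\cap[-1,1]^s,\ j\in J;\\&f^{(2)}(x,t_j;l),&&l\in F_j\cap[-1,1]^s,\ j\in J.\end{aligned}$$
They are convex on $V$, and
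$$X\subset Y:=Y_2(\sigma)\cap V=\{x\in V:\Phi(x)\le0\}.$$

**Lemma 5.5.** *The relation $\Phi(x)>\mu$ is expressed by a quantifier-free formula in $(x,\mu)$ whose polynomials have degrees and coefficient bit lengths polynomial in $N$. Their number may be exponential.*

**Proof.** Consider a polynomial of degree at most two in $l$ on a polytope. Choose a maximizer lying in a face of the least possible dimension. The Hessian is negative definite along this face. Otherwise the polynomial would be constant on a line through the maximizer, and this line would lead to a smaller face.

Hence the maximizer solves the nonsingular Lagrange system associated with some linearly independent set $I$ of the inequalities of the polytope. For our constraint functions, Cramer's rule expresses this solution as a rational function $l_I(x)$. The determinants involved have order at most $2s$. Their entries are polynomials of degree at most $d$ in a fixed number of variables, so they have polynomial degree and bit length.

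Now $\Phi(x)>\mu$ holds exactly in the following cases. Either some $f(x,t_j)$ exceeds $\mu$, or, for one of the polytopes and some $I$, the Lagrange determinant is nonzero, $l_I(x)$ lies in the polytope, and the corresponding value exceeds $\mu$. Clearing denominators by even powers of the determinant gives the formula. ∎

Call a test *short* if it is of the first kind, or if its direction is a vertex of $L_j\cap[-1,1]^s$. Short tests have polynomial bit length. If some test vanishes on $Y$, then a short one does. Indeed, the directions $l\in L_j$ for which $f^{(1)}(\cdot,t_j;l)$ vanishes on $Y$ form a face. If this face is larger than $F_j$, it contains such a vertex outside $F_j$.

**Lemma 5.6.** *The vanishing of a short test $\psi$ on $Y$ has a certificate of polynomial size that can be verified in polynomial time.*

**Proof.** Put $\gamma=\min\{\psi(x):x\in Y,\ |x|\le1\}$. Since $Y$ is convex and contains $0$, and $\psi$ is convex and nonpositive on $Y$, the test vanishes on $Y$ if and only if $\gamma=0$.

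By Lemmas 5.4 and 5.5, either $\gamma=0$ or $\gamma<-\delta$, where $\delta=2^{-p_1(N)}$ for a fixed polynomial $p_1$. Thus $\psi$ vanishes on $Y$ if and only if $Y$ does not meet the compact convex set
$$B=\{x\in V:|x|\le1,\ \psi(x)\le-\delta\}.$$

The certificate is a list of at most $n+1$ constraint functions, with rational directions, that are not simultaneously nonpositive at any point of $B$. The verifier checks that the directions belong to their polytopes. It then decides an existential sentence in $n$ real variables, which takes polynomial time for fixed $n$ (Basu et al. (2006), Chapter 13). An accepted certificate proves that $Y\cap B=\emptyset$.

Conversely, let $Y\cap B=\emptyset$. If $B$ is empty, the empty list is a certificate. Otherwise $\eta=\min_B\Phi>0$, and Lemmas 5.4 and 5.5 give $\eta>2^{-p_2(N)}$ for a fixed polynomial $p_2$. The compact convex sets $\{x\in B:g(x)\le\eta/2\}$, where $g$ runs over the constraint functions, have empty intersection. By Helly's theorem, at most $n+1$ of them already have empty intersection.

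Write each direction involved as a convex combination of at most $s+1$ vertices of its polytope. Round the weights to polynomially many binary digits, keeping them nonnegative with sum one. On $|x|\le1$, the constraint functions have Lipschitz constants in $l$ of polynomial bit length. So the rounding can be made to change each function by less than $\eta/2$. The rounded functions form a certificate. ∎

A nondeterministic algorithm for IMM(2) starts from $J=\emptyset$. It guesses at most $|\bar J|(s+1)$ enlargements by short tests, verifies their certificates, and accepts if $j_0$ enters $J$. All states it reaches are admissible, so it accepts only immobile indices.

If an admissible state differs from $\sigma^*$, Theorem 4.1(i) provides a test that vanishes on $Y_2(\sigma)\supset Y$. Hence a further certified enlargement exists, and every immobile index is accepted for some sequence of guesses. So IMM(2) belongs to NP for fixed $n$. ∎

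### 5.4. Arbitrary orders: membership in $\exists\mathbb R$

Here neither $n$ nor the immobility orders are restricted. Let $\Omega=[-1,1]^n$ and
$$\gamma=\min\{f(x,t_{j_0}):x\in X\cap\Omega\}.$$
By convexity, $t_{j_0}$ is immobile if and only if $\gamma=0$. The half-line $[\gamma,+\infty)$ is defined by a formula with the prefix $\exists x\,\forall t$. By Lemma 5.4, either $\gamma=0$ or $\gamma<-\delta$, where $\delta=2^{-2^{p_3(N)}}$ for a fixed polynomial $p_3$. The number $\delta$ is defined by polynomially many squaring equations.

Put $\psi_0=f(\cdot,t_{j_0})+\delta$. By Helly's theorem, $\gamma=0$ if and only if there are $\tau_1,\dots,\tau_{n+1}\in T$ such that the maximum of $\psi_0$ and the functions $\psi_i=f(\cdot,\tau_i)$ is positive on $\Omega$. By the minimax theorem, this maximum is positive on $\Omega$ if and only if some convex combination $\psi=\sum_i\lambda_i\psi_i$ is positive on $\Omega$.

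The last property is equivalent to the existence of $x\in\Omega$ with
$$\psi(x)-\nabla\psi(x)^Tx-\|\nabla\psi(x)\|_1>0.$$
Indeed, the left-hand side is the minimum over $\Omega$ of the linearization of $\psi$ at $x$. It never exceeds $\min_\Omega\psi$, and it equals $\min_\Omega\psi$ when $x$ is a minimizer.

We have obtained an existential sentence of polynomial size in $\delta,\tau_i,\lambda_i,x$ and auxiliary variables. ∎

### 5.5. Lower bounds

Let $S$ be a box containing $0$. Let $p,w$ be polynomials with $p(0)=w(0)=0$ and $p>0$ on $S\setminus\{0\}$. For $x\in\mathbb R$ and $t=(u,v)\in T=S\times[0,1]$, put
$$f(x,t)=-p(u)-v(1-v)-x\big(v-w(u)\big).\tag{9}$$
The point $\bar x=0$ is feasible. Its active indices are exactly $t_1=(0,0)$ and $t_2=(0,1)$.

**Lemma 5.7.** *The index $t_2$ is immobile if and only if there is no $M>0$ with $w\le Mp$ on $S$.*

**Proof.** Since $f(x,t_2)=-x$, the index $t_2$ is immobile exactly when no $x>0$ is feasible. If $x>0$ is feasible, setting $v=0$ gives $w\le p/x$. Conversely, if $w\le Mp$, then $x=1/M$ is feasible. ∎

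**NP-hardness.** It is NP-complete to decide whether an integer system $A\xi=b$ has a solution $\xi\in\{0,1\}^m$ (Karp (1972)). Take $u=(\xi,\zeta,\theta)\in S=[0,1]^{2m+1}$ and
$$R(u)=\xi^T\zeta+\sum_{i=1}^m(\xi_i+\zeta_i-\theta)^2+|A\xi-\theta b|^2,\qquad p=R+\theta^3,\qquad w=\theta^2.$$
The form $R$ is nonnegative on $S$. Any zero $u\ne0$ of $R$ in $S$ has $\theta>0$, and $\xi/\theta$ is then a $0$–$1$ solution. Conversely, every $0$–$1$ solution gives such a zero. In particular, $p>0$ on $S\setminus\{0\}$.

If such a zero $u$ exists, then $p(\varepsilon u)=\varepsilon^3\theta^3$ and $w(\varepsilon u)=\varepsilon^2\theta^2$, so $t_2$ is immobile. If none exists, homogeneity and compactness give $R(u)\ge\rho|u|^2\ge\rho w(u)$ for some $\rho>0$, so $t_2$ is not immobile. The function (9) is cubic, and hence Q(2) holds.

**$\exists\mathbb R$-hardness.** It is $\exists\mathbb R$-complete to decide whether finitely many rational quadratic polynomials in $y$ have a common zero in the closed unit ball (Schaefer (2013), Lemma 3.9). Homogenize them with a variable $y_0$, and add the form $|y|^2+y_*^2-y_0^2$ with a new variable $y_*$. The question becomes whether given quadratic forms $R_1,\dots,R_k$ in $\xi\in\mathbb R^m$ have a common nonzero root.

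Take $u=(\xi,\theta)\in S=[-1,1]^{m+1}$ and
$$p=\sum_{i=1}^kR_i(\xi)^2+(\theta-|\xi|^2)^2+\theta^2|\xi|^2,\qquad w=\theta^2.$$
The last two terms of $p$ vanish simultaneously only at $u=0$.

If $\xi$ is a common root with $|\xi|=1$, then $p=\varepsilon^6$ and $w=\varepsilon^4$ at $u=(\varepsilon\xi,\varepsilon^2)$. So $t_2$ is immobile. If there is no common nonzero root, then $\sum_iR_i(\xi)^2\ge\rho|\xi|^4$ for some $\rho>0$, and
$$w\le2(\theta-|\xi|^2)^2+2|\xi|^4\le(2+2/\rho)\,p.$$
So $t_2$ is not immobile. The function (9) is quartic, and hence Q(3) holds.

For $n>1$, add variables on which $f$ does not depend. The proof of Theorem 5.1 is complete. ∎

### 5.6. Remarks

- In the instances used for NP-hardness, Q(1) holds exactly when there is no $0$–$1$ solution. Thus Q(1) is coNP-hard to verify, although it makes the determination of $T^*$ polynomial. The procedure of Section 5.2 returns a subset of $T^*$ whether or not Q(1) holds.

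- The restriction to fixed $n$ in Theorem 5.1(ii) has a specific cause. For symmetric matrices $A_0,\dots,A_m$, consider on the unit cube
$$f(x,t)=-u^T\Big(\sum_{i=0}^mx_iA_i\Big)u-\Big(\sum_iu_i\Big)^3-v(1-v)-x_0v,\qquad\bar x=0.$$
This function is cubic and has the same two active indices as (9). Feasibility of $x$ implies $x_0\ge0$ and copositivity of $\sum_ix_iA_i$, and the converse is immediate. Hence $t_2$ is immobile exactly when no matrix $A_0+\sum_{i\ge1}x_iA_i$ is copositive. Membership of IMM(2) in NP for unrestricted $n$ would therefore put the exact infeasibility problem for copositive systems in NP.

## 6. Examples

**Example 6.1 (order two).** In (9), take $S=[0,1]^2$ and
$$p=(u_1-u_2)^2+(u_1+u_2)^3,\qquad w=u_1^2-u_2^2.$$
The function $f$ is cubic, so Q(2) holds. At the point with $u_1+u_2=\varepsilon$ and $u_1-u_2=\varepsilon^{3/2}$, we have $p=2\varepsilon^3$ and $w=\varepsilon^{5/2}$. By Lemma 5.7, $T^*=\{t_1,t_2\}$.

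Let us apply the original algorithm DIIPS. Its first auxiliary set is $[0,+\infty)$, and it finds $J=\{1\}$. Since $\nabla_tf(x,t_1)=(0,0,-1-x)^T$, the next iteration finds $F_1=\{l\ge0:l_3=0\}$. On this face,
$$f^{(2)}(x,t_1;l)=-2(l_1-l_2)^2+2x(l_1^2-l_2^2).$$
The constraints (7) involve only directions with $l_1=l_2$, where they read $0\le0$. The auxiliary set remains $[0,+\infty)$, and DIIPS stops with the wrong answer $\{t_1\}$. In contrast, the constraints (4) force $x=0$, so DIIPS(2) finds $t_2$.

Replacing $w$ by $0$ preserves Q(2) and the values and first $t$-derivatives of $f$ at both active indices. But it makes $t_2$ non-immobile. Thus, for $r=2$, second derivatives cannot be dispensed with in Theorem 4.1.

**Example 6.2 (order three).** Let $T=[0,1]^2$, $t=(u,v)$ and $x\in\mathbb R$. The polynomial $(v-u^2)^2$ restricts to a nonzero polynomial of degree at most four on every line. Hence Q(3) holds whenever
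$$f(0,t)\le-(v-u^2)^2\quad\forall t\in T.\tag{10}$$
For $f=-(v-u^2)^2$, the set $T^*$ is an arc of a parabola. So Proposition 3.2 fails for $r=3$.

Now let $\omega$ be a smooth function with $\omega(0)=0$, $\omega(1)=1$ and $\omega>0$ on $(0,1]$. For $\kappa\in\{0,2\}$, put
$$f_\kappa(x,t)=-(v-u^2)^2-(1-u)\,\omega(u)^2-x\,\omega(u)\big(1-\kappa\,\omega(1-u)\big).$$
Both functions satisfy (10). In both problems, $\bar x=0$ has exactly the active indices $(0,0)$ and $(1,1)$. Moreover, $f_\kappa(x,(0,0))=0$ and $f_\kappa(x,(1,1))=-x$.

For $\kappa=0$, every $x\ge0$ is feasible, and $T^*=\{(0,0)\}$. For $\kappa=2$, on the parabola $v=u^2$ we have
$$f_2(x,t)=\omega(u)\big[x(2\omega(1-u)-1)-(1-u)\omega(u)\big].$$
For any $x>0$, this is positive when $u>0$ is small. Hence $X=\{0\}$ and $T^*=\{(0,0),(1,1)\}$.

The difference of the two constraint functions is $2x\,\omega(u)\,\omega(1-u)$. With $\omega(u)=u^{k+1}$, we obtain two polynomial problems that have different sets $T^*$ and the same $t$-derivatives up to order $k$ at both active indices, for every $x$. With $\omega(u)=e^{1-1/u}$ for $u>0$ and $\omega(u)=0$ for $u\le0$, the complete Taylor series coincide. Thus Theorem 4.1 has no analogue for $r=3$, whatever order of derivatives is allowed.

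## 7. Conclusions

For convex SIP problems on polytopes, given a feasible solution and its finite active set, two is the largest bound on the immobility orders under which derivatives at the active indices always determine the immobile indices. The assumption of DIIPS can therefore be weakened by exactly one order.

For rational polynomial data of bounded degree, the bounds one, two and three lead to a problem in P, an NP-complete problem (for fixed $n$), and an $\exists\mathbb R$-complete problem. Unless $\mathrm P=\mathrm{NP}$, the original bound one is thus the largest that admits a polynomial algorithm.

We have not determined the exact complexity for the bound two with unrestricted $n$. That problem is NP-hard, contains exact copositive infeasibility, and belongs to $\exists\mathbb R$.
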